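\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\cd{\stackrel{d}{\longrightarrow}}
\def\cp{\stackrel{p}{\longrightarrow}}
\def\Rbb{\mathbb{R}}
\def\<{\langle}
\def\>{\rangle}
\def\st{\text{\rm s.\,t.\ }}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Limit Theorem for\\ Robust Estimation using Enlarged Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a sample contains many outliers, one wants to estimate their proportion
together with the model parameter.
Kanamori and Fujisawa do so by minimizing a H\"older score over an enlarged model,
and their main theorem describes the asymptotic distribution of this estimator.
We give a short proof of the theorem.
Minimizing over the proportion leaves another H\"older score,
which is differentiable and carries no constraint.
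A single linearization of its estimating equation then covers both contaminated and clean data.
The proof improves the error term for contaminated data from
$O(\bar\varepsilon^{1/2})$ to $O(\bar\varepsilon)$.
It also shows that the density stated for clean data needs a correction:
its boundary component is skew-normal, and is normal exactly when a certain covariance vanishes.
\end{abstract}

\section{Introduction}

Outliers may form a substantial part of a dataset.
In that situation an estimator should have a small bias,
and it should also tell the analyst how many observations to distrust.

Scoring rules provide such estimators.
Basu et al.~\cite{basu} downweighted observations by a power of the model density,
and Fujisawa and Eguchi~\cite{fe} showed that the pseudo-spherical score has a small bias
under heavy contamination.
Both methods belong to the class of H\"older scores~\cite{kf-affine}.
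Kanamori and Fujisawa~\cite{kf,kf-journal} applied these scores to the enlarged model
$cp_\theta$, $0<c\le1$, where $1-c$ represents the contamination ratio.
Their main result, Theorem~3 of~\cite{kf}, gives the asymptotic distribution of the estimator.
A Bayesian counterpart, for a ratio in the interior of its range, is given in~\cite{fam}.

The difficulty is that the true ratio lies on the boundary $c=1$ when the data are clean.
The proof in~\cite{kf} switches between two auxiliary estimators.
It uses a large deviation bound, the normality theorem for M-estimators,
and a separate expansion of each auxiliary estimator, one of them imported from~\cite{kf-affine}.
A second route is the general theory of boundary
parameters~\cite{chernoff,sl,geyer,andrews}.
There one proves a $\sqrt n$ rate, approximates the criterion uniformly by a quadratic function,
compares the two minimizers, and solves a quadratic program.
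Lee, Bhattacharya and Subba Rao~\cite{lbs} recently treated the last step in closed form
and showed that skew-normal laws appear in general.

In this paper, we remove the boundary before taking any limit.
The minimum over $c$ is again a H\"older score, and it is differentiable
even at the point where the constraint becomes active.
The estimator therefore solves one estimating equation on both sides of that point.
We apply the textbook linearization~\cite[Chap.~5]{vdv} once,
and solve a scalar equation of the form $T=W+k\max\{T,0\}$.
No auxiliary estimator is expanded, and the $\sqrt n$ rate is a consequence of the calculation.
From probability theory we use only the uniform law of large numbers,
the central limit theorem and the continuous mapping theorem.

The formula for the optimal $c$ and its link with the pseudo-spherical score
are due to~\cite{kf}, and we reprove them.
That eliminating a one-sided variable can leave a differentiable function
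is familiar from augmented Lagrangians~\cite{rock}.
The construction of skew-normal laws by conditioning is that of~\cite{adv}.
All our comparisons refer to the arXiv text~\cite{kf};
we have not checked the corresponding statement in the journal version~\cite{kf-journal}.

Section~\ref{sec:scores} recalls the scores and the estimator.
Section~\ref{sec:main} states the theorem and compares it with the original one.
Section~\ref{sec:examples} gives examples, one of which shows that the correction is necessary,
and Section~\ref{sec:conclusion} concludes.
The proofs are in the appendix.

We use the following notation.
The integral $\int f(x)dx$ is written $\<f\>$, and $t^+=\max\{t,0\}$.
Vectors in $\Rbb^{1+d}$ are columns, written $(z_0,z_1)$ with $z_0\in\Rbb$ and $z_1\in\Rbb^d$.
The density of $N_d(0,\Sigma)$ is $\nu_d(\cdot\,;\Sigma)$,
the distribution function of $N(0,1)$ is $\Phi$, and $\delta$ is Dirac's delta function.

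\section{Scoring Rules}
\label{sec:scores}

\subsection{H\"older Score}

Fix $\gamma>0$. For non-negative functions $f$ and $q$, the H\"older score is
\begin{align*}
 S_\phi(f,q)=\phi\left(\frac{\<fq^\gamma\>}{\<q^{1+\gamma}\>}\right)\<q^{1+\gamma}\>.
\end{align*}
On the function $\phi:[0,\infty)\to\Rbb$ we impose the condition of~\cite{kf}.
\begin{description}
 \item[(A1)] $\phi(1)=-1$, and $\phi(z)>-z^{1+\gamma}$ for $z\ne1$.
 For each $a>0$, the function $c\mapsto c^{1+\gamma}\phi(a/c)$ is strictly decreasing on $(0,a)$.
\end{description}
An example is the density-power score $S_{\mathrm{power}}$, for which $\phi(z)=\gamma-(1+\gamma)z$.
The lower bound $-z^{1+\gamma}$ itself gives an increasing transformation of the
pseudo-spherical score.

\subsection{Estimators under Heavy Contamination}

Let $p_\theta$ be probability densities with $\<p_\theta^{1+\gamma}\><\infty$,
indexed by an open set $\Theta\subset\Rbb^d$.
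We observe i.i.d.\ samples $x_1,\dots,x_n$ from
\begin{align*}
 p=c_0p_0+(1-c_0)w,\qquad p_0=p_{\theta_0},\quad 0<c_0\le1,
\end{align*}
where $w$ is the density of the outliers. The target is $\xi_0=(c_0,\theta_0)$.
With $\widetilde p$ denoting the empirical distribution,
the estimator $\widehat\xi=(\widehat c,\widehat\theta)$ is a solution of
\begin{align}
 \label{eq:problem}
 \min_{c,\theta}S_\phi(\widetilde p,cp_\theta),\quad\st\ 0<c\le1,\ \theta\in\Theta.
\end{align}
Estimators are taken to be measurable and to exist with probability tending to one.

Let $\xi_1=(c_1,\theta_1)$ minimize $S_\phi(p,cp_\theta)$ over $c>0$ and $\theta\in\Theta$.
When $c_0=1$, the point $\xi_0$ is such a minimizer by H\"older's inequality, and we take $\xi_1=\xi_0$.
The overlap of the outliers with the model is measured by $\varepsilon_1=\<wp_{\theta_1}^\gamma\>$.

\section{Asymptotic Theory for Enlarged Models}
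\label{sec:main}

We first eliminate $c$ from \eqref{eq:problem}, and then state the limit theorem.

\subsection{Elimination of the Contamination Ratio}

Define
\begin{align*}
 c(\theta)=\frac{\<\widetilde pp_\theta^\gamma\>}{\<p_\theta^{1+\gamma}\>},\qquad
 \phi_*(z)=\begin{cases}-z^{1+\gamma},&0\le z\le1,\\ \phi(z),&z>1.\end{cases}
\end{align*}

\begin{lemma}
\label{lem:profile}
 Under {\rm(A1)}, $\widehat\theta$ minimizes $S_{\phi_*}(\widetilde p,p_\theta)$ over $\Theta$,
 and $\widehat c=\min\{1,c(\widehat\theta)\}$.
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}.
If $\phi$ is differentiable at $1$, then (A1) forces it to be tangent to $-z^{1+\gamma}$ there.
Thus $\phi_*$ has no corner, and this is what makes the short proof possible.

\subsection{Asymptotic Distribution of the Estimator}

Put $s_\theta=\nabla_\theta\log p_\theta$, $t_\theta=(1,s_\theta)$ and $g_\theta=p_\theta^\gamma t_\theta$,
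with $g_\theta=0$ outside the support of the model. Let
\begin{align*}
 G=\<p_0^{1+\gamma}t_{\theta_0}t_{\theta_0}^T\>,\qquad
 H=\<p_0^{1+2\gamma}t_{\theta_0}t_{\theta_0}^T\>.
\end{align*}
The regularity conditions for M-estimation are left unspecified in~\cite{kf}.
We use the usual ones.
\begin{description}
 \item[(A2)] For $\theta$ in an open set containing $\theta_0$ and $\theta_1$,
 the densities $p_\theta$ have a common support, on which they are positive and
 twice continuously differentiable in $\theta$.
 For these $\theta$, the functions $pg_\theta$, $p_\theta g_\theta$ and their first derivatives in $\theta$
 are bounded in norm by one integrable function, and $\<p\|g_\theta\|^2\><\infty$.
 The matrix $G$ is nonsingular.
\end{description}
For $\xi=(c,\theta)$ and $f\in\{\widetilde p,\,p,\,c_0p_0\}$, define
\begin{align*}
 \Psi(f,\xi)&=\<(f-cp_\theta)g_\theta\>,&
 K(f,\xi)&=\<fg_\theta g_\theta^T\>-\<fg_\theta\>\<fg_\theta\>^T,\\
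 J(f,\xi)&=-\partial\Psi(f,\xi)/\partial\xi^T,&
 \Sigma(f,\xi)&=J(f,\xi)^{-1}K(f,\xi)J(f,\xi)^{-T},
\end{align*}
and let $\Sigma_{\xi_0}=\Sigma(c_0p_0,\xi_0)$.
Since $c_0p_0-cp_\theta$ vanishes at $\xi_0$, we have
\begin{align}
 \label{eq:J0}
 \Psi(c_0p_0,\xi_0)=0,\qquad J(c_0p_0,\xi_0)=G\,\mathrm{diag}(1,c_0I_d).
\end{align}

For contaminated data, let $\varepsilon\ge\varepsilon_1$ be the largest absolute value of an entry of
$\<wg_\theta\>$, $\<wg_\theta g_\theta^T\>$ or $\<w\,\partial g_\theta/\partial\theta^T\>$ at $\theta=\theta_1$.
In the symbol $O(\cdot)$, the model, $\gamma$ and $\xi_0$ are fixed, while $w$ varies with $\varepsilon\to0$.

For clean data, define $\mu,h\in\Rbb^d$, $V\in\Rbb^{d\times d}$ and $\lambda\in\Rbb$ by
\begin{align}
 \label{eq:h}
 \frac{G}{\<p_0^{1+\gamma}\>}=\begin{pmatrix}1&\mu^T\\ \mu&V+\mu\mu^T\end{pmatrix},\quad
 \lambda=1+\frac{\phi''(1)}{\gamma(1+\gamma)},\quad
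 h=\frac{\lambda V^{-1}\mu}{1+\lambda\mu^TV^{-1}\mu}.
\end{align}
Here $V$ is positive definite because $G$ is,
and $\lambda\ge0$ because $\phi(z)+z^{1+\gamma}$ is minimized at $z=1$.

\begin{theorem}
\label{thm:main}
 Assume {\rm(A1)}, {\rm(A2)} and $\widehat\theta\cp\theta_1$.
 \begin{enumerate}
  \item Let $0<c_0<1$. Suppose that $\|\xi_1-\xi_0\|=O(\varepsilon_1^{1/2})$, and that
  $J(c_0p_0,\xi)$ and $K(c_0p_0,\xi)$ are Lipschitz near $\xi_0$.
  Then $\xi_1=\xi_0+O(\varepsilon)$, and for sufficiently small $\varepsilon$,
  \begin{align*}
   \sqrt n(\widehat\xi-\xi_1)\cd N_{1+d}(0,\Sigma(p,\xi_1)),\qquad
   \Sigma(p,\xi_1)=\Sigma_{\xi_0}+O(\varepsilon).
  \end{align*}

  \item Let $c_0=1$, and suppose that $\phi''(1)$ exists.
  Then, with $W=(W_0,W_1)\sim N_{1+d}(0,\Sigma_{\xi_0})$,
  \begin{align}
   \label{eq:Z}
   \sqrt n(\widehat\xi-\xi_0)\cd Z=\big(\min\{W_0,0\},\ W_1+W_0^+h\big).
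  \end{align}
  If $\Sigma_{\xi_0}$ is nonsingular, $Z$ has the density
  \begin{align}
   \label{eq:density}
   \nu_{1+d}(z_0,z_1;\Sigma_{\xi_0})\mathbf 1[z_0\le0]
   +\Phi(\alpha^Tz_1)\,\delta(z_0)\,\nu_d(z_1;\Lambda).
  \end{align}
  Here, for $Y=W_1+W_0h$, we set $\Lambda=\mathrm{Var}(Y)$, $\tau=\mathrm{Cov}(Y,W_0)$,
  $\sigma^2=\mathrm{Var}(W_0)$ and
  $\alpha=\Lambda^{-1}\tau/(\sigma^2-\tau^T\Lambda^{-1}\tau)^{1/2}$.
 \end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\subsection{Relation to the Original Statement}

The bound on $\|\xi_1-\xi_0\|$ is also a hypothesis of Theorem~3 of~\cite{kf}.
The proof given there uses the Lipschitz property when it transfers this bound to the matrices,
and it uses $\phi''(1)$ in the expansion that defines the limit for clean data.

In place of the consistency of $\widehat\theta$, that theorem assumes the asymptotic normality of
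$(c(\widetilde\theta),\widetilde\theta)$ and, for clean data, of $(c(\widetilde\theta),\bar\theta)$.
Here $\bar\theta$ is any minimizer of $S_\phi(\widetilde p,p_\theta)$,
and $\widetilde\theta$ is any minimizer of the pseudo-spherical criterion
\begin{align*}
 Q(\theta)=-c(\theta)^{1+\gamma}\<p_\theta^{1+\gamma}\>.
\end{align*}
For clean data, its proof also uses the rule that $\widehat\xi=(1,\bar\theta)$ when $c(\widetilde\theta)>1$.
This rule is derived in Section~3.2 of~\cite{kf} under the assumption that $Q$ has only one local minimizer,
which is not repeated in the statement of the theorem.
Cases (a) and (b) below show that these assumptions imply ours;
note that $c_1<1$ when $c_0<1$ and $\varepsilon_1$ is small.
Case (c) shows that the usual separation condition can replace the uniqueness assumption.

\begin{lemma}
\label{lem:consistency}
 Under {\rm(A1)}, each of the following implies $\widehat\theta\cp\theta_1$.
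 \begin{enumerate}
  \item[\rm(a)] $c_1<1$ and $(c(\widetilde\theta),\widetilde\theta)\cp\xi_1$.
  \item[\rm(b)] $c_0=1$, $\widetilde\theta\cp\theta_0$ and $\bar\theta\cp\theta_0$.
  With probability tending to one, $c(\theta)$ is continuous near $\widehat\theta$
  and $Q$ has only one local minimizer.
  \item[\rm(c)] $c_0=1$ and $\phi$ is continuous at $1$. For each $r>0$ there is $\kappa>0$ such that
  $\inf_{\|\theta-\theta_0\|\ge r}Q(\theta)>Q(\theta_0)+\kappa$ with probability tending to one.
 \end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. Two remarks compare the conclusions.

\begin{remark}
 The quantity $\bar\varepsilon$ of~\cite{kf} bounds, at $\theta=\theta_1$, the integrals
 $\<wp_\theta^\gamma|\partial_js_{\theta,i}|\>$ and $\<wp_\theta^\beta|t_{\theta,i}t_{\theta,j}|\>$
 for $\beta=\gamma,2\gamma$.
 Hence $\varepsilon\le(1+\gamma)\bar\varepsilon$, and part~1 improves the original error
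 $O(\bar\varepsilon^{1/2})$ to $O(\bar\varepsilon)$.

 In~\cite{kf}, $\Sigma_{\xi_0}$ is defined as the sandwich matrix of the density-power score.
 (The term of the loss that does not depend on $x$ must be kept outside the integrals against $c_0p_0$.)
 This agrees with our definition, because
 \begin{align*}
  \nabla_\xi S_{\mathrm{power}}(f,cp_\theta)
  =-\gamma(1+\gamma)c^{\gamma-1}\mathrm{diag}(1,cI_d)\,\Psi(f,\xi)
 \end{align*}
 and the invertible factor cancels at a zero of $\Psi$.
 As $\<p_0g_{\theta_0}\>$ is the first column of $G$, equation \eqref{eq:J0} gives
 \begin{align}
  \label{eq:Sigma}
  \Sigma_{\xi_0}=\begin{pmatrix}c_0A-c_0^2&b^T\\ b&D/c_0\end{pmatrix},
  \quad\text{where}\quad
  \begin{pmatrix}A&b^T\\ b&D\end{pmatrix}=G^{-1}HG^{-1}.
 \end{align}
 This is the form announced in Remark~2 of~\cite{kf}, with the coefficients made explicit.
\end{remark}

\begin{remark}
\label{rem:skew}
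 The density stated in~\cite{kf} is \eqref{eq:density} with $1/2$ in place of $\Phi(\alpha^Tz_1)$.
 If $\tau=0$, the two coincide.
 If $\tau\ne0$, the stated density is incorrect for every choice of $\Lambda$.
 Indeed, it makes $E[Z_1\mathbf 1[Z_0=0]]$ vanish, whereas \eqref{eq:Z} and $E[Y|W_0]=\tau W_0/\sigma^2$ give
 \begin{align*}
  E[Z_1\mathbf 1[Z_0=0]]=E[Y\mathbf 1[W_0>0]]=\frac{\tau}{\sigma\sqrt{2\pi}}.
 \end{align*}
 The discrepancy arises in the last sentence of the original proof,
 where a normal vector conditioned on the sign of a possibly correlated variable is taken to be normal.
\end{remark}

\section{Examples}
\label{sec:examples}

Both examples concern clean data.

\paragraph{Symmetric Location Models:}
Let $p_\theta(x)=f(x-\theta)$ with $f$ even.
Then $s_{\theta_0}$ is odd about $\theta_0$, so $G$ and $H$ are block diagonal.
Hence $h=b=\tau=0$, and Theorem~\ref{thm:main} gives exactly the density stated in~\cite{kf}.

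\paragraph{Exponential Model:}
Let $p_\theta(x)=\theta e^{-\theta x}$ for $x>0$, with $\Theta=(1/2,2)$ and $\theta_0=1$.
Take the density-power score with $\gamma=1$.
Since $s_{\theta_0}(x)=1-x$, direct integration and \eqref{eq:Sigma} give
\begin{align*}
 G=\frac14\begin{pmatrix}2&1\\1&1\end{pmatrix},\quad
 H=\frac1{27}\begin{pmatrix}9&6\\6&5\end{pmatrix},\quad
 \Sigma_{\xi_0}=\frac1{27}\begin{pmatrix}5&-16\\-16&80\end{pmatrix}.
\end{align*}
Thus $\mu=1/2$, $V=1/4$, $\lambda=h=1$, and $\tau=-11/27\ne0$.

The hypotheses of both versions of the theorem hold here. Conditions (A1) and (A2) are immediate.
On $[1/2,2]$, the criteria $Q(\theta)$ and $S_\phi(\widetilde p,p_\theta)$ converge uniformly,
with two derivatives, to $-2\theta/(1+\theta)^2$ and $\theta/2-2\theta/(1+\theta)$.
Each limit has $\theta=1$ as its only stationary point, with a positive second derivative there.
So, with probability tending to one, each criterion has a single local minimizer, and it tends to $1$.
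The continuous function $S_{\phi_*}(\widetilde p,p_\theta)$ is at least $Q(\theta)$
and equals $Q(1)+o_p(1)$ at $\theta=1$, so its minimum is also attained inside $\Theta$.
Thus Lemma~\ref{lem:consistency}(b) applies.
Finally, $(c(\widetilde\theta),\widetilde\theta)$ is a zero of $\Psi(\widetilde p,\cdot)$,
and $(1,\bar\theta)$ is a zero of its second component.
Linearizing as in Appendix~\ref{app:main} gives the joint normal limits assumed in~\cite{kf},
namely $W$ and $(W_0,W_0+W_1)$.
By Remark~\ref{rem:skew}, this model is a counterexample to the uncorrected density.

\section{Conclusion}
\label{sec:conclusion}

The model parameter estimated through an enlarged model is the ordinary H\"older score estimator
for the spliced function $\phi_*$.
The constraint on the ratio survives only as a positive part in the estimating equation,
and one linearization gives the limit for both contaminated and clean data.
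This proves the theorem of Kanamori and Fujisawa, with a smaller error term
and with the necessary correction to its boundary density.

\appendix

\section{Proofs of Lemma~\ref{lem:profile} and Lemma~\ref{lem:consistency}}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
 With $a=c(\theta)$, condition (A1) gives
 \begin{align}
  \label{eq:lower}
  \frac{S_\phi(\widetilde p,cp_\theta)}{\<p_\theta^{1+\gamma}\>}=c^{1+\gamma}\phi(a/c)\ge-a^{1+\gamma},
 \end{align}
 with equality exactly when $c=a$.
 The unique minimizer over $(0,1]$ is therefore $c=a$ if $0<a\le1$.
 If $a>1$, it is $c=1$ by the monotonicity in (A1).
 If $a=0$, the infimum is $0$ and is not attained.
 In every case the infimum is $\phi_*(a)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:consistency}]
 The estimator $\widehat\theta$ minimizes $L(\theta)=S_{\phi_*}(\widetilde p,p_\theta)$.
 We have $L\ge Q$, with equality where $c(\theta)\le1$.

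 (a) With probability tending to one, $c(\widetilde\theta)<1$. Then
 $Q(\widehat\theta)\le L(\widehat\theta)\le L(\widetilde\theta)=Q(\widetilde\theta)$,
 so $\widehat\theta$ minimizes $Q$.

 (b) If $\widehat c=1$, then $\widehat\theta$ minimizes $S_\phi(\widetilde p,p_\theta)$.
 Otherwise $c(\widehat\theta)<1$, so $L=Q$ near $\widehat\theta$.
 Then $\widehat\theta$ is a local minimizer of $Q$ and equals $\widetilde\theta$.
 (This dichotomy is Theorem~1 of~\cite{kf}.)

 (c) Since $c(\theta_0)\cp1$, we have
 $Q(\widehat\theta)\le L(\widehat\theta)\le L(\theta_0)=Q(\theta_0)+o_p(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We use the uniform law of large numbers in the following form~\cite[Lemma~2.4]{nm}.
If $u(x,\theta)$ is continuous in $\theta$ on a compact set and is bounded by a $p$-integrable function of $x$,
then $\<pu(\cdot,\theta)\>$ is continuous, and $\<\widetilde pu(\cdot,\theta)\>$ converges to it uniformly in probability.
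Identities between random quantities below hold with probability tending to one.

\begin{proof}
\emph{The estimating equation.}
Write $a=c(\theta)$ and $m_\theta=\<p_\theta^{1+\gamma}s_\theta\>$.
By the definition of $c(\theta)$, we have $\Psi(\widetilde p,(a,\theta))=(0,U)$,
where $U=\<\widetilde pp_\theta^\gamma s_\theta\>-am_\theta$.
The gradients of $\<\widetilde pp_\theta^\gamma\>$ and $\<p_\theta^{1+\gamma}\>$ are
$\gamma(U+am_\theta)$ and $(1+\gamma)m_\theta$.
Hence, wherever $\phi_*'(a)$ exists,
\begin{align}
 \label{eq:gradient}
 \nabla_\theta S_{\phi_*}(\widetilde p,p_\theta)=\gamma\phi_*'(a)U+R(a)m_\theta,\qquad
 R(a)=(1+\gamma)\phi_*(a)-a\phi_*'(a).
\end{align}
The function $R$ vanishes on $(0,1)$.
In part~2, tangency gives $\phi'(1)=-(1+\gamma)$.
So $\phi_*$ is differentiable near $1$, $R(1)=0$, and the right derivative of $R$ at $1$ is
$\gamma\phi'(1)-\phi''(1)=\gamma\phi'(1)\lambda$.

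Put $\widehat a=c(\widehat\theta)$ and $\widehat\eta=(\widehat a,\widehat\theta)$.
We note that
\begin{align}
 \label{eq:population}
 \Psi(p,\xi_1)=0,\qquad \widehat\eta\cp\xi_1.
\end{align}
Indeed, \eqref{eq:lower} with $p$ in place of $\widetilde p$ shows that
$c_1=\<pp_{\theta_1}^\gamma\>/\<p_{\theta_1}^{1+\gamma}\>$, and that $\theta_1$ minimizes the population score
built from $-z^{1+\gamma}$.
For that score \eqref{eq:gradient} holds with $R=0$, which gives the first claim.
The second follows from $\widehat\theta\cp\theta_1$ and the uniform law.

By Lemma~\ref{lem:profile}, the gradient \eqref{eq:gradient} vanishes at $\widehat\theta$. That is,
\begin{align}
 \label{eq:estimating}
 \Psi(\widetilde p,\widehat\eta)=-\lambda_n(\widehat a-1)^+\,(0,m_{\widehat\theta}).
\end{align}
In part~1 we have $c_1<1$ for small $\varepsilon$, so $\widehat a<1$ and we take $\lambda_n=0$.
In part~2 we take $\lambda_n=R(\widehat a)/\{\gamma\phi'(\widehat a)(\widehat a-1)\}$ if $\widehat a>1$,
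and $\lambda_n=\lambda$ otherwise. Then $\lambda_n\cp\lambda$.

\medskip
\emph{The effect of the outliers.}
In part~1, replacing $p$ by $c_0p_0$ changes $\Psi$, $J$ and $K$ at $\xi_1$ by $O(\varepsilon)$,
by the definition of $\varepsilon$.
So \eqref{eq:population}, \eqref{eq:J0} and the Lipschitz condition give
\begin{align*}
 O(\varepsilon)=\Psi(c_0p_0,\xi_1)=-J(c_0p_0,\xi_0)(\xi_1-\xi_0)+O(\|\xi_1-\xi_0\|^2).
\end{align*}
The last term is $O(\varepsilon)$ by hypothesis, whence $\xi_1-\xi_0=O(\varepsilon)$.
It follows that $J$ and $K$ at $(p,\xi_1)$ are within $O(\varepsilon)$ of their values at $(c_0p_0,\xi_0)$.
For small $\varepsilon$, therefore, $J(p,\xi_1)$ is nonsingular and
$\Sigma(p,\xi_1)=\Sigma_{\xi_0}+O(\varepsilon)$.
In part~2 we simply have $J(p,\xi_1)=G$ and $\Sigma(p,\xi_1)=\Sigma_{\xi_0}$.

\medskip
\emph{Linearization.}
Let $J_n$ be the average of $J(\widetilde p,\cdot)$ over the segment from $\xi_1$ to $\widehat\eta$, so that
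$\Psi(\widetilde p,\widehat\eta)=\Psi(\widetilde p,\xi_1)-J_n(\widehat\eta-\xi_1)$.
The uniform law gives $J_n\cp J(p,\xi_1)$.
By \eqref{eq:population}, $\Psi(\widetilde p,\xi_1)=\<(\widetilde p-p)g_{\theta_1}\>$
is a centered sample mean, and so
\begin{align*}
 W_n:=\sqrt nJ_n^{-1}\Psi(\widetilde p,\xi_1)\cd N_{1+d}(0,\Sigma(p,\xi_1)).
\end{align*}
With $T_n=\sqrt n(\widehat a-1)$ and $k_n=\lambda_nJ_n^{-1}(0,m_{\widehat\theta})$,
equation \eqref{eq:estimating} becomes
\begin{align}
 \label{eq:linear}
 \sqrt n(\widehat\eta-\xi_1)=W_n+T_n^+k_n.
\end{align}
In part~1, $k_n=0$ and $\widehat\xi=\widehat\eta$, which proves the assertion.

In part~2, multiplying out with \eqref{eq:h} shows that
$G(-\mu^TV^{-1}\mu,\,V^{-1}\mu)=(0,m_{\theta_0})$. Hence
\begin{align*}
 k_n=(k_{n0},k_{n1})\cp\lambda\,(-\mu^TV^{-1}\mu,\ V^{-1}\mu),
\end{align*}
and in particular $k_{n0}<1$.
The first coordinate of \eqref{eq:linear} reads $T_n=W_{n0}+k_{n0}T_n^+$.
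So $T_n$ and $W_{n0}$ have the same sign, and
\begin{align*}
 \min\{T_n,0\}=\min\{W_{n0},0\},\qquad T_n^+=\frac{W_{n0}^+}{1-k_{n0}}.
\end{align*}
Since $\widehat c=\min\{1,\widehat a\}$, we obtain
\begin{align*}
 \sqrt n(\widehat\xi-\xi_0)=\Big(\min\{W_{n0},0\},\ W_{n1}+W_{n0}^+\frac{k_{n1}}{1-k_{n0}}\Big).
\end{align*}
The fraction tends to $h$, and the continuous mapping theorem gives \eqref{eq:Z}.

Finally, $Z=W$ on $\{W_0\le0\}$ and $Z=(0,Y)$ on $\{W_0>0\}$.
If $\Sigma_{\xi_0}$ is nonsingular, then $(W_0,Y)$ is a nondegenerate normal vector.
Given $Y=z_1$, the variable $W_0$ has mean $\tau^T\Lambda^{-1}z_1$ and variance
$\sigma^2-\tau^T\Lambda^{-1}\tau$.
Thus $P(W_0>0\mid Y=z_1)=\Phi(\alpha^Tz_1)$, which yields \eqref{eq:density}.
\end{proof}

\end{document}
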